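# CLOSED CHANNELS: RESPONSE VARIANCE DECIDES HOW MUCH GEOMETRY A ZERO MOMENT RECOVERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Explicit attention rules read the geometry of a fresh task from a response-weighted second moment. When this channel is closed, the moment has mean zero and the rule diagonalizes sampling noise. We determine how much geometry that noise contains. For pilot size $m\gg d$, the answer depends only on the eigenvalues $\kappa_1\ge\dots\ge\kappa_r$ of a response-variance matrix. A fixed share of the subspace is recovered exactly when $\kappa_1>2$, and no function of the statistic does better than selection by absolute eigenvalue. At every rank and every ratio $m/d$, that selection recovers at most half of the subspace in the limit. Below the threshold, and for $m\gg d\log^2m$, its expected overlap is asymptotic to $(r/d)\sum_j\kappa_j/(2-\kappa_j)^2$, against $r^2/d$ for a Haar projector. The proof uses a rotation identity and convexity, with no local spectral law. At rank one, keeping $k$ folds separate changes the recovery condition to $|\kappa-1|>k^{-1/2}$. A closed channel can also hold almost all of the geometry at one pilot size and none of it at much larger sizes.

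## 1 INTRODUCTION

An explicit attention rule for a low-dimensional task weights the keys by their responses, diagonalizes the resulting second moment, and localizes along the leading eigenvectors. For odd links the population moment vanishes, yet the rule still returns a subspace. How much of the task's geometry does a zero-mean statistic contain, and does the rule extract all of it?

Classical dimension reduction regards this case as a blind spot of principal Hessian directions (Li, 1992; Cook, 1998). High-dimensional theory computes the limiting overlaps of leading eigenvectors when the sample size is proportional to the dimension (Lu & Li, 2020; Mondelli & Montanari, 2019; Kovačević et al., 2025). Below its threshold, that theory shows that the overlap vanishes, which does not distinguish the estimate from a random subspace.

**Background and current contributions.** Anonymous (2027) shows, for a linear task in dimension two, that a closed channel need not return a Haar line. The experiments in that paper place two closed tasks above a Haar control and a third at the control's level. We identify the quantity behind this effect and make three contributions.

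**(1) Exact recovery from a closed channel.** Theorem 1 gives the minimax error over all functions of the statistic and shows that the explicit route attains it. Theorem 2 gives a finite-sample ceiling of one half.

**(2) The departure from Haar geometry.** Theorem 3 finds the constant in the order-$1/d$ overlap below the threshold, at every rank and at nearly linear pilot sizes.

**(3) What pooling loses.** Theorem 4 quantifies the gain from keeping folds separate. Proposition 1 shows that a longer pilot can erase the geometry.

## 2 THE RESPONSE STATISTIC AND ITS VARIANCE

**Fresh tasks.** Let $B\in\mathbb R^{d\times r}$ have orthonormal columns, and put $P=BB^\top$. Keys are $X\sim N(0,I_d)$, and the response $Y$ depends on $X$ only through $Z=B^\top X$. The law of $(Z,Y)$ is arbitrary and stays fixed as $d$ grows. For a bounded map $\phi$, such as clipping, write
$$T=\phi(Y)-\mathbb E\phi(Y),\qquad \nu^2=\mathbb ET^2>0.$$
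The channel is *closed* if $\mathbb E[TZZ^\top]=0$.

**The explicit route.** From $m$ independent pilot pairs, form
$$\widehat{\mathsf H}=\frac1m\sum_{i=1}^m(T_i-\bar T)X_iX_i^\top .\tag{1}$$
Let $\widehat P$ project onto its $r$ eigenvectors of largest absolute eigenvalue. Attention then uses the precision $h^{-2}\widehat P$. We call $\operatorname{tr}(P\widehat P)$ the *overlap*. The geometry error is $D(P,\widehat P)=1-\operatorname{tr}(P\widehat P)/r$. An independent Haar projector has mean overlap $r^2/d$.

**Definition 1 (Variance channel).** The variance channel is $K=\mathbb E[T^2ZZ^\top]/\nu^2$. Its eigenvalues are $\kappa_1\ge\dots\ge\kappa_r>0$. At rank one we write $\kappa$.

## 3 BACKGROUND: BORDERED GAUSSIAN MATRICES

Take $B=(e_1,\dots,e_r)$. For a closed channel at fixed $d$, the central limit theorem gives
$$\frac{\sqrt{m/d}}{\nu}\,\widehat{\mathsf H}\ \Rightarrow\ G=\begin{pmatrix}A&V^\top\\ V&W\end{pmatrix}.\tag{2}$$
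The blocks are independent. The matrix $W$ is GOE with off-diagonal variance $1/d$, and $V$ has independent $N(0,K/d)$ rows. The matrix $\sqrt d\,A$ is centred Gaussian with the covariance of $T(ZZ^\top-I)/\nu$. That covariance is nondegenerate, because a nonzero polynomial in $Z$ vanishes with probability zero. We call $G$ the *Gaussian limit*. Proposition 1 of Anonymous (2027) concerns two examples of (2) with $d=2$.

Gaussian matrices with one row of altered variance have been studied before (Bassler et al., 2010; Pacco & Ros, 2023). When $\kappa>2$ they have two outliers, near $\pm\kappa/\sqrt{\kappa-1}$. Each outlier has overlap
$$\omega(\kappa)=\frac{\kappa-2}{2(\kappa-1)}.$$
Set $\omega(\kappa)=0$ for $\kappa\le2$. We treat this rank-one Gaussian calculation as known. Appendix B derives the version we need, which is uniform over all eigenvectors.

## 4 WHAT A CLOSED CHANNEL RECOVERS

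**Theorem 1 (Exact minimax recovery).** *Let the channel be closed, $d\to\infty$ and $m/d\to\infty$. Put*
$$\Omega=\sum_{i=1}^r\omega(\kappa_{\lceil i/2\rceil}).$$
*Then (i) $\operatorname{tr}(P\widehat P)\to\Omega$ in probability, and (ii)*
$$\inf_{\widetilde P}\sup_B\mathbb E\,D(P,\widetilde P)\to1-\Omega/r .$$
*The infimum is over all rank-$r$ projectors computed from $\widehat{\mathsf H}$ and $Y_1,\dots,Y_m$, with the law of $(Z,Y)$ known. (Proof: Appendix B.)*

The limit does not depend on how fast $m/d$ grows. Each supercritical direction produces one positive and one negative eigenvalue, so it can occupy two of the $r$ selected slots. This is why only the top $\lceil r/2\rceil$ eigenvalues of $K$ appear.

For example, take $Y=Z$ clipped at $\pm2$, the clipped example of Anonymous (2027). Here $\kappa\approx2.60$, and the overlap tends to about $0.19$ while the Haar overlap tends to zero.

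**Consequence for attention.** At rank one, let $g_l$ be the orthonormal Hermite coefficients of $\mathbb E[Y\mid Z]$. As $h\to0$, population smoothing along $\widehat P$ targets $\mathbb E[Y\mid\widehat PX]$ for a fresh pair $(X,Y)$. By Mehler's formula and Theorem 1, the variance explained by this target tends to $\sum_{l\ge1}g_l^2\,\omega(\kappa)^l$. For the Haar control it tends to zero.

The next bound needs no relation between $m$ and $d$.

**Theorem 2 (Half barrier).** *For a closed channel and all $m\ge2$ and $d>r$,*
$$\mathbb E\,D(P,\widehat P)\ \ge\ \tfrac12-C\,(d^{-1/2}+m^{-1}),$$
*where $C$ depends only on the law of $(Z,T)$. At every rank, the constant $1/2$ is best possible. (Proof: Appendix C.)*

## 5 BELOW THE THRESHOLD: THE DEPARTURE FROM HAAR GEOMETRY

**Theorem 3 (Overlap of order $1/d$).** *Let the channel be closed with $\kappa_1<2$, and let $d\to\infty$.*

*(i) If $m/(d\log^2m)\to\infty$, then*
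$$d\;\mathbb E\operatorname{tr}(P\widehat P)\ \to\ r\sum_{j=1}^r\frac{\kappa_j}{(2-\kappa_j)^2}.\tag{3}$$

*(ii) In the Gaussian limit with Haar $B$, the largest expected overlap of any rank-$r$ projector computed from $G$ is*
$$\frac{r+o(1)}d\,\max\Big\{\sum_j\frac{\kappa_j}{(2-\kappa_j)^2},\ \sum_j\frac1{\kappa_j}\Big\}.$$
*The first value is attained by the $r$ largest absolute eigenvalues, and the second by the $r$ smallest. (Proof: Appendix D.)*

At rank one, the explicit route therefore beats chance when $\kappa>1$ and is worse than chance when $\kappa<1$. In the second case the best rule in the Gaussian limit uses the centre of the spectrum.

**The closed tasks of Anonymous (2027).** Table 1 compares $K$ with the overlaps $r(1-D_E)$ reported there at $d=16$ and $m=192$.

**Table 1.** The eigenvalues are approximate and neglect clipping, which almost never binds on these tasks.

| Task | Eigenvalues of $K$ | Reported overlap | Haar overlap |
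|---|---|---|---|
| T1: $\tanh z$ | 1.80 | 0.160 | 0.0625 |
| T4: $\sin2z$ | 1.005 | 0.066 | 0.0625 |
| T6: $\tanh z_1$, heteroscedastic | 1.80, 1.05 | 0.415 | 0.25 |

For T4, formula (3) gives an advantage over Haar of about $0.001$, inside the reported interval $[-0.004,0.013]$. For T1 and T6, the constant in (3) exceeds $40$, so $d=16$ is too small for a numerical comparison. The theorem does single out these two tasks as the ones with a large relative advantage. It also shows that their absolute advantage vanishes as $d$ grows.

## 6 POOLING CAN DESTROY GEOMETRY

Cross-fitting already divides the context into folds. Let $\widehat{\mathsf H}_1,\dots,\widehat{\mathsf H}_k$ be the statistic (1) on $k$ disjoint folds of equal size. Define
$$\omega_k(\kappa)=\frac{k(\kappa-1)^2-1}{(\kappa-1)\{k(\kappa-1)+1\}}\quad\text{if }|\kappa-1|>k^{-1/2},$$
and set $\omega_k(\kappa)=0$ otherwise.

**Theorem 4 (Separate folds).** *Let $r=1$, let the channel be closed, and fix $k\ge2$. Let $d\to\infty$ and $m/d\to\infty$.*

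*(i) The top eigenvector of $\sum_f\widehat{\mathsf H}_f^2$ if $\kappa\ge1$, or its bottom eigenvector if $\kappa<1$, has expected overlap tending to $\omega_k(\kappa)$.*

*(ii) In the Gaussian limit with Haar $B$, no function of the $k$ matrices has a larger limiting expected overlap. (Proof: Appendix E.)*

On T1, every function of the pooled statistic has limiting overlap zero. Four separate folds of the same data give about $0.46$.

The condition $m/d\to\infty$ in Theorem 1(ii) cannot be dropped.

**Proposition 1 (A longer pilot can erase the geometry).** *Let $r=1$ and $Y=g(Z)+\sigma\varepsilon$, with $\sigma>0$ and independent standard Gaussian noise. Suppose that some bounded map has a nonzero channel. For every $\delta>0$ there are a bounded map with a closed channel and a number $\alpha<\infty$ such that, as $d\to\infty$:*

*(i) at $m=\lceil\alpha d\rceil$, the eigenvector of the algebraically largest eigenvalue has overlap at least $1-\delta$, with probability tending to one;*

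*(ii) when $m/d\to\infty$ and $B$ is Haar, every function of $\widehat{\mathsf H}$ has expected overlap tending to zero. (Proof: Appendix F.)*

## 7 RELATED WORK

**Response moments.** Cook (1998) studied the sampling behaviour of principal Hessian directions and the use of residuals to remove linear trends. Kovačević et al. (2025) compute outliers and overlaps for bounded scalar maps at proportional sample size, and Krzakala et al. (2026) treat matrix-valued maps. The threshold $2$ can be anticipated by sending the sample ratio to infinity in the equations of Kovačević et al. Their optimization is over the preprocessing map. We fix the map and optimize over every use of the resulting matrix, and we also resolve the overlap where its limit is zero.

**Spiked matrices.** Bloemendal et al. (2016) use local laws to find the bias of non-outlier eigenvectors in spiked covariance models. Noiry (2019) obtains locally averaged overlaps from spectral measures. Theorem 3(i) concerns individual edge eigenvectors of a signed sum whose border and bulk are dependent. The function $\omega_k$ coincides with the spiked-covariance overlap of Paul (2007) at aspect ratio $1/k$, although the ensemble is different.

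**Methods.** Revealing a Wishart matrix one column at a time follows Bubeck & Ganguly (2018). That equivariant estimators retain sample eigenvectors is classical (Stein, 1986). Our rotation identity is an integration by parts of Schwinger–Dyson type. The Gaussian completion in Appendix D is in the spirit of the martingale embeddings of Eldan et al. (2020).

## 8 LIMITATIONS

The results assume Gaussian keys, a bounded map and fixed rank. The optimality claims in Theorems 3(ii) and 4(ii) are proved only in the Gaussian limit. All other claims concern the actual statistic. We do not determine the decay rate at $\kappa_1=2$, or whether Theorem 3(i) needs its logarithms.

These results describe a given statistic. A user who is free to change the map can do better: the map $T^2$ has population channel $\nu^2(K-I)$, which is open whenever no $\kappa_j$ equals one.

## 9 CONCLUSION

When the mean of a response channel vanishes, its variance determines what a long pilot reveals. The variance fixes the recovery threshold, the best attainable overlap and the departure from Haar geometry. Selection by absolute eigenvalue attains the minimax limit, and it cannot recover more than half of the subspace.

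## REFERENCES

G. Anderson, A. Guionnet and O. Zeitouni. *An Introduction to Random Matrices.* Cambridge University Press, 2010.

Anonymous. Task geometry: Response channels predict explicit recovery and attention localization. Under review, 2027.

K. Bassler, P. Forrester and N. Frankel. Edge effects in some perturbations of the GUE. arXiv:1005.3096, 2010.

A. Bloemendal, A. Knowles, H.-T. Yau and J. Yin. On the principal components of sample covariance matrices. *Probab. Theory Related Fields*, 164, 2016.

S. Bubeck and S. Ganguly. Entropic CLT and phase transition in high-dimensional Wishart matrices. *Int. Math. Res. Not.*, 2018.

R. D. Cook. Principal Hessian directions revisited. *J. Amer. Statist. Assoc.*, 93, 1998.

R. Eldan, D. Mikulincer and A. Zhai. The CLT in high dimensions: Quantitative bounds via martingale embedding. *Ann. Probab.*, 48, 2020.

F. Kovačević, Y. Zhang and M. Mondelli. Spectral estimators for multi-index models: Precise asymptotics and optimal weak recovery. arXiv:2502.01583, 2025.

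F. Krzakala, P. Mergny and V. Piccolo. Spectral phase transitions in Gaussian multi-index models. arXiv:2608.12183, 2026.

K.-C. Li. On principal Hessian directions for data visualization and dimension reduction. *J. Amer. Statist. Assoc.*, 87, 1992.

Y. M. Lu and G. Li. Phase transitions of spectral initialization for high-dimensional non-convex estimation. *Inf. Inference*, 9, 2020.

M. Mondelli and A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.*, 19, 2019.

N. Noiry. Spectral measures of spiked random matrices. arXiv:1903.11731, 2019.

A. Pacco and V. Ros. Overlaps between eigenvectors of spiked, correlated random matrices. arXiv:2303.04002, 2023.

D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica*, 17, 2007.

H. Schultz. Non-commutative polynomials of independent Gaussian random matrices: The real and symplectic cases. *Probab. Theory Related Fields*, 131, 2005.

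C. Stein. Lectures on the theory of estimation of many parameters. *J. Soviet Math.*, 34, 1986.

## A NOTATION AND STANDARD FACTS

Take $B=(e_1,\dots,e_r)$ and $K$ diagonal, and write $X_i=(Z_i,U_i)$. The data matrix is $\mathbf X=[\mathbf Z,\mathbf U]$. Blocks of symmetric matrices are named as in (2), and unit eigenvectors are split as $u=(x,y)$ with $x\in\mathbb R^r$.

An event is *rare* if its probability is $O(d^{-p})$ for every $p$. Write $\xi\rightsquigarrow c$ if $\{\|\xi-c\|>\epsilon\}$ is rare for each $\epsilon>0$. By a diagonal argument, the same then holds for some deterministic $\epsilon_d\to0$.

Put $c_i=T_i-\bar T$ and $t_i=c_i/\|c\|$. The event $\|c\|^2<m\nu^2/2$ has probability exponentially small in $m$. On that event, redefine $t$ to be a fixed vector, so that always
$$\sum t_i=0,\qquad\sum t_i^2=1,\qquad\max t_i^2\le C/m.$$
With $\Delta=\operatorname{diag}(t)$, set
$$H=d^{-1/2}\mathbf X^\top\Delta\mathbf X,\qquad S=\mathbf X^\top\Delta^2\mathbf X .$$
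Off the exceptional event, $H$ is a positive multiple of $\widehat{\mathsf H}$. We use three standard facts.

**(F1)** The GOE spectrum converges to the semicircle law on $[-2,2]$, and its norm converges to $2$ (Anderson et al., 2010). Gaussian concentration makes fixed deviations rare. The semicircle transform $\mathsf s(z)\sim1/z$ satisfies $z=\mathsf s+1/\mathsf s$.

**(F2)** For real weights $a_i$, Bernstein's inequality on a net gives
$$\Big\|\sum a_i(U_iU_i^\top-I)\Big\|\le C\big\{\sqrt{d+w}\,\|a\|_2+(d+w)\|a\|_\infty\big\}$$
with probability at least $1-2e^{-w}$. In particular, the sum is $\rightsquigarrow0$ if $\|a\|_1=O(1)$ and $d\|a\|_\infty\to0$.

**(F3)** For independent GOE matrices, the spectrum of $k^{-1}\sum_{f\le k}W_f^2$ converges to the Marchenko–Pastur law $\pi_k$ with mean one and ratio $1/k$. Its extreme eigenvalues converge to $(1\pm k^{-1/2})^2$. This follows from strong asymptotic freeness (Schultz, 2005).

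Call a random symmetric matrix *$K$-regular* if two conditions hold. First, all moments of its norm are bounded in $d$. Second, it can be coupled to a matrix $G^0$, distributed as (2) with $A=0$, so that the operator norm of the difference is $\rightsquigarrow0$. The Gaussian limit is $K$-regular.

## B PROOF OF THEOREM 1

**Lemma B.1 (Coupling).** *If the channel is closed and $m/d\to\infty$, then $H$ is $K$-regular.*

*Proof.* We first check that $S\rightsquigarrow\Sigma:=\operatorname{diag}(K,I)$. The upper block is a ratio of sample averages with all moments finite. The lower block is covered by (F2). Given $(\mathbf Z,Y)$, the off-diagonal block has independent Gaussian rows with covariance $\sum t_i^4Z_iZ_i^\top$, which is $O(1/m)$ off a rare event. Choose $\epsilon_d\to0$ so that $\|S-\Sigma\|>\epsilon_d$ is rare.

Condition on $(\mathbf Z,Y)$ and reveal the columns $l>r$ of $\mathbf X$ in order. Let $S_l$ and $\Sigma_l$ be the leading minors of order $l-1$. Given the past, the part of column $l$ of $\sqrt dH$ above the diagonal is $N(0,S_l)$. Write it as $S_l^{1/2}\xi_l$, with $\xi_l$ standard Gaussian and independent of the past, enlarging the space if necessary.

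Use $\Sigma_l^{1/2}\xi_l/\sqrt d$ for the corresponding part of $G^0$, and draw the diagonal of its lower block independently. Put
$$E_l=(S_l^{1/2}-\Sigma_l^{1/2})\mathbf 1\{\|S_l-\Sigma_l\|\le\epsilon_d\}.$$
This matrix is determined by the past, and $\|E_l\|\le\sqrt{\epsilon_d}$. Let $N$ be strictly upper triangular with columns $E_l\xi_l/\sqrt d$. For unit vectors $a,b$, successive conditioning gives
$$\mathbb E\exp(\theta\,a^\top Nb)\le\exp(\theta^2\epsilon_d/2d).$$
Two $1/4$-nets now show that $\|N\|\le8\sqrt{\epsilon_d}$, except with probability $2\cdot81^de^{-8d}$.

Off a rare event, $H-G^0$ is the sum of $N+N^\top$, a diagonal matrix and the corner $A$. The diagonal entries have $L^p$ norms $O(d^{-1/2})$ because $\sum t_i=0$. So does $A$, because the channel is closed. Hence $\|H-G^0\|\rightsquigarrow0$. The moment bounds follow from these estimates, (F2) and the conditional Gaussian law of $V$. ∎

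**Lemma B.2 (All eigenvectors).** *Put $\psi(\lambda)=\{1-\mathsf s(\lambda)^2\}/2$ for $|\lambda|>2$, and $\psi=0$ otherwise. For a $K$-regular matrix:*

*(a) $\sup\big|\,\|x\|^2-\psi(\lambda)\big|\rightsquigarrow0$, where the supremum is over all unit eigenpairs;*

*(b) for $j\le r$, the $j$-th largest and $j$-th smallest eigenvalues converge in the sense of $\rightsquigarrow$ to $\pm\kappa_j/\sqrt{\kappa_j-1}$ if $\kappa_j>2$, and to $\pm2$ otherwise.*

*Proof.* For $G^0$, concentration of Gaussian quadratic forms and (F1) give
$$V^\top(z-W)^{-1}V\rightsquigarrow\mathsf s(z)K.$$
The convergence is locally uniform off $[-2,2]$, so it also holds for derivatives. The resolvent identity transfers it to any $K$-regular matrix. Fix $0<\eta<1$.

Suppose $|\lambda|\ge2+\eta$. Then $y=(\lambda-W)^{-1}Vx$. The eigenvalue equation and the normalization give, uniformly,
$$\mathsf s(\lambda)Kx=\lambda x+o(1),\qquad1=\|x\|^2-\mathsf s'(\lambda)x^\top Kx+o(1).$$
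Since $\mathsf s'=-\mathsf s^2/(1-\mathsf s^2)$, it follows that $\|x\|^2=\psi(\lambda)+o(1)$.

Suppose $|\lambda|\le2+\eta$, and take $z=\lambda+i\eta$. The semicircle law gives mass at least $c\eta^{3/2}$ to $[\lambda-2\eta,\lambda+2\eta]$, so $|\operatorname{Im}\mathsf s(z)|\ge c\sqrt\eta$. The spectral theorem and the Schur complement formula give
$$\|x\|^2\le\eta\,\big\|(z-A-V^\top(z-W)^{-1}V)^{-1}\big\|\le C\sqrt\eta+o(1).$$
Also $\psi(\lambda)\le C\sqrt\eta$ in this range. Letting $\eta\downarrow0$ proves (a).

For fixed $z>2$, the number of eigenvalues above $z$ equals the number of negative eigenvalues of the Schur complement. That complement converges to $z-\mathsf s(z)K$. Its $j$-th entry is negative exactly when $\kappa_j>1+\mathsf s(z)^{-2}$. This locates the outliers. Interlacing with $W$ places the remaining listed eigenvalues at the edge. The same argument applies below $-2$. ∎

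**Lemma B.3 (Optimal rules select eigenvectors).** *For Haar $B$, the posterior mean of $P$ given $(\widehat{\mathsf H},Y_{1:m})$ has an equivariant version. Every eigenvector of $\widehat{\mathsf H}$ is an eigenvector of this version. The same holds when $G$ is observed.*

*Proof.* The joint law is unchanged when $P$ and $\widehat{\mathsf H}$ are conjugated by the same orthogonal matrix. If $C$ is a version of the posterior mean, then so is
$$\bar C(\widehat{\mathsf H},Y)=\int O^\top C(O\widehat{\mathsf H}O^\top,Y)\,O\,dO,$$
and $\bar C$ is exactly equivariant. For a unit eigenvector $u$, conjugation by $I-2uu^\top$ fixes $\widehat{\mathsf H}$. It therefore fixes $\bar C$, so $u$ is an eigenvector of $\bar C$. ∎

*Proof of Theorem 1.* We have $\psi(\kappa/\sqrt{\kappa-1})=\omega(\kappa)$ for $\kappa>2$. Lemmas B.1 and B.2 therefore give (i), and with it the upper bound in (ii).

By Lemma B.3 and Ky Fan's maximum principle, every estimator satisfies, under Haar $B$,
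$$\mathbb E\operatorname{tr}(P\widetilde P)\le\mathbb E\max_{|I|=r}\sum_{i\in I}u_i^\top\bar Cu_i\le\mathbb E\max_{|I|=r}\sum_{i\in I}\|Pu_i\|^2 .$$
The function $\psi$ is continuous and nondecreasing in $|\lambda|$. By Lemma B.2, the right side tends to $\Omega$. ∎

## C PROOF OF THEOREM 2

**A deterministic inequality.** Let a symmetric matrix have corner $A$ and $r$-th singular value $\tau>0$. We claim that
$$\operatorname{tr}(P\widehat P)\le\tfrac r2\,(1+\|A\|/\tau).\tag{C.1}$$
Rescale so that $\tau=1$. An eigenbasis satisfies $\sum x_ix_i^\top=I_r$ and $\sum\lambda_ix_ix_i^\top=A$. Let $I_\pm$ be the selected indices whose eigenvalues have sign $\pm$, and put
$$M_\pm=\sum_{I_\pm}x_ix_i^\top,\qquad N_\pm=\sum_{I_\pm}(|\lambda_i|-1)x_ix_i^\top\succeq0 .$$
Unselected indices have $1\pm\lambda_i\ge0$. Dropping them from $\sum(1\pm\lambda_i)x_ix_i^\top$ gives
$$2M_\pm+N_\pm-N_\mp\preceq I\pm A .$$
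Let $\Pi_\pm$ project onto the range of $M_\pm$, which contains the range of $N_\pm$. Take the trace of each inequality against its own projector and add. The terms involving $N_\pm$ total
$$\operatorname{tr}\{(I-\Pi_-)N_+\}+\operatorname{tr}\{(I-\Pi_+)N_-\}\ge0 .$$
The ranks of $\Pi_+$ and $\Pi_-$ sum to at most $r$. This proves (C.1).

**Application.** Apply (C.1) to $m\widehat{\mathsf H}$. Closedness gives $\mathbb E\|A\|\le C\sqrt m$. Given $(\mathbf Z,Y)$, the block $V$ has independent Gaussian rows with covariance
$$\sum c_i^2Z_iZ_i^\top\succeq\tfrac12\sum T_i^2Z_iZ_i^\top-\bar T^2\sum Z_iZ_i^\top .$$
The last term has bounded expected trace. By the Chebyshev and Markov inequalities, the covariance dominates $cmI$ except with probability $C/m$.

A second use of Chebyshev's inequality gives $s_r(V)\ge c\sqrt{md}$, except with further probability $C/d$. Since $\tau\ge s_r(V)$, the stated bound follows.

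**Sharpness.** Take $\phi(Y)=Y=\operatorname{sign}(Z_1)\mathbf 1\{\|Z\|>a\}$. The channel is closed by parity, and $K=\kappa I$ with $\kappa\ge a^2/r$. Theorem 1 gives $D\to1-\omega(\kappa)$, which tends to $1/2$ as $a\to\infty$. ∎

## D PROOF OF THEOREM 3

We first compute overlaps for exponential tilts of rotation-invariant laws. We then construct such a law with asymptotically the same bulk as the actual statistic, and transfer the answer by convexity.

### D.1 A rotation identity

Put $\beta=I-K^{-1}$. Call a law of $(G_1,\dots,G_k)$ *tilted* if it has finite moments and has density $e^F$ with respect to a measure invariant under simultaneous orthogonal conjugation, where
$$F=d\sum_f\big\{\tfrac12\operatorname{tr}(\beta V_f^\top V_f)+q(A_f)\big\}$$
for a fixed quadratic form $q$. Independent copies of (2) are tilted, as one sees by comparison with the GOE density. Define
$$M=k^{-1}\sum_fG_f^2,\qquad Q_j(z)=1-k\beta_j(z-\kappa_j),$$
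$$\mathsf e=d^{-1}+\sum_f\big(\|A_f\|+\|A_f\|^2+\|V_f^\top V_f-K\|\big).$$

**Lemma D.1.** *Let $\Phi(G_1,\dots,G_k)$ be a bounded, measurable, conjugation-equivariant $d\times d$ matrix, not necessarily symmetric. Under a tilted law, for $j\le r$,*
$$\Big|\mathbb E\,e_j^\top\Phi\,Q_j(M)e_j-\frac{\mathbb E\operatorname{tr}\Phi}d\Big|\le C\,\mathbb E\Big[\mathsf e\Big(\|B^\top\Phi B\|+\sum_f\|B^\top\Phi G_fB\|\Big)\Big].$$

*Proof.* Fix $l>r$. For fixed matrices, the function
$$O\mapsto(O\Phi O^\top)_{jl}\exp F(OG_1O^\top,\dots,OG_kO^\top)$$
is smooth on the orthogonal group. Its derivative along $e_je_l^\top-e_le_j^\top$ has Haar mean zero. Integrating against the invariant measure gives
$$\mathbb E[\Phi_{ll}-\Phi_{jj}+\Phi_{jl}\dot F]=0.\tag{D.1}$$
View $e_l$ as a transverse vector. The blocks of each matrix move according to
$$\dot A=e_je_l^\top V+V^\top e_le_j^\top,\qquad\dot V=We_le_j^\top-e_le_j^\top A .$$
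Hence $\dot F=d\,e_l^\top\mathsf v$, where
$$\mathsf v=\sum_f\big(0,\ \beta_jW_fV_fe_j+V_f\mathcal L(A_f)\big)$$
and $\mathcal L$ is a fixed linear map into $\mathbb R^r$. As $d\times r$ matrices,
$$(0,V)=GB-BA,\qquad(0,WV)=G^2B-GBA-BV^\top V.$$
Consequently
$$\mathsf v=k\beta_j(M-\kappa_j)e_j+\sum_f(G_fBp_f+Bp_f'),\qquad\|p_f\|+\|p_f'\|\le C\mathsf e .$$
Sum (D.1) over $l>r$ and divide by $d$. Since $\mathsf v$ is transverse, this gives
$$\mathbb E[\Phi_{jj}-e_j^\top\Phi\mathsf v]=d^{-1}\mathbb E[\operatorname{tr}\Phi-\operatorname{tr}(B^\top\Phi B)+r\Phi_{jj}].$$
Substituting the expression for $\mathsf v$ completes the proof. ∎

For $k=1$ and $\kappa_1<2$, each $Q_j$ is affine and positive on $[0,4]$. Thus $h_K=\sum_j1/Q_j$ is convex there, with
$$h_K(0)=\sum_j\kappa_j^{-1},\qquad h_K(4)=\sum_j\kappa_j/(2-\kappa_j)^2 .$$

**Lemma D.2.** *Let $G$ be tilted and $K$-regular, with simple spectrum and $\kappa_1<2$. Uniformly over indices $i$ chosen as functions of the spectrum,*
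$$d\,\mathbb E\|x_i\|^2=\mathbb E\,h_K(\lambda_i^2\wedge4)+o(1).$$

*Proof.* By Lemma B.2, choose $\epsilon_d\to0$ so that $\{\mathsf e>\epsilon_d\}$ and the complement of $\mathcal E=\{\|G\|\le2+\epsilon_d\}$ are rare. Apply Lemma D.1 with $\Phi=\mathbf 1_{\mathcal E}\,u_iu_i^\top/Q_j(\lambda_i^2)$, and sum over $j$. The error is at most
$$C\,\mathbb E[\mathsf e\|x_i\|^2]\le C\epsilon_d\,\mathbb E\|x_i\|^2+o(1/d).$$
The first term on the right is absorbed into $\mathbb E\|x_i\|^2$. ∎

*Proof of Theorem 3(ii).* By Lemma B.3, an optimal rule selects $r$ eigenvectors. By equivariance, their indices can be chosen from the spectrum alone. Apply Lemma D.2 and the convexity of $h_K$. The $r$ largest absolute eigenvalues tend to $2$. The $r$ smallest tend to $0$, by (F1) and interlacing. ∎

### D.2 Two models with the same bulk

Let $W=d^{-1/2}\mathbf U^\top\Delta\mathbf U$ be the actual lower block. Say that a triple $(A,V,W)$ with bounded norm moments has *scale $\rho$* if $A\rightsquigarrow0$ and, off a rare event,
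$$V=\rho_d\widetilde V+E,\qquad\rho_d\to\rho .\tag{D.2}$$
Here $\widetilde V$ is independent of $W$ and has independent $N(0,K/d)$ rows. Conditionally on some $\sigma$-field containing $W$, the error $E$ is centred Gaussian with covariance at most $\epsilon_d\operatorname{Cov}(\widetilde V)$, where $\epsilon_d\to0$. By Lemma B.1 applied to $W$, the matrix with these blocks is $\rho^2K$-regular.

**Lemma D.3.** *If $m/(d\log^2m)\to\infty$, the actual statistic has scale one.*

*Proof.* Multiply the $U_i$ by independent random signs $\chi_i$. This preserves the joint law and leaves $A$ and $W$ unchanged. Given $(\mathbf X,Y)$, we then have
$$\operatorname{vec}V=\sum\chi_ia_i,\qquad a_i=d^{-1/2}t_i\,Z_i\otimes U_i .$$
Realize each $\chi_i$ as an independent Brownian motion stopped at its exit time $\tau_i$ from $[-1,1]$. These times have mean one and exponential tails. Running the motions in succession produces a continuous martingale $\mathcal M$ that ends at $\operatorname{vec}V$, with bracket $\sum\tau_ia_ia_i^\top$.

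The $(j,l)$ block of $d$ times this bracket is $\sum_i\tau_it_i^2Z_{ij}Z_{il}\,U_iU_i^\top$. Its scalar weights are independent of $\mathbf U$, and their sum is $\rightsquigarrow K_{jl}$. Off a rare event their absolute sum is bounded. The assumption on $m$ makes $d$ times their largest magnitude $\rightsquigarrow0$.

By (F2), the bracket lies strictly between $(1\pm\epsilon_d)\Sigma_V$ off a rare event, for some $\epsilon_d\to0$. Here $\Sigma_V=K\otimes I/d$.

Stop $\mathcal M$ if $(1+\epsilon_d)\Sigma_V-\langle\mathcal M\rangle$ becomes singular. Add to its terminal value a conditionally independent Gaussian vector with this remaining covariance. For every vector $\theta$, the stopped process
$$\exp\{i\theta^\top\mathcal M+\tfrac12\theta^\top\langle\mathcal M\rangle\theta\}$$
is a bounded martingale. The completed vector is therefore exactly $N(0,(1+\epsilon_d)\Sigma_V)$ given $(\mathbf X,Y)$.

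Off a rare event no stopping occurs, and the added covariance is at most $2\epsilon_d\Sigma_V$. This gives (D.2), with $E$ set to zero on the rare event. ∎

**Lemma D.4.** *For every $0<\rho<\rho_*:=\sqrt{2/\kappa_1}$, there is a model of scale $\rho$ in which $d\,\mathbb E\operatorname{tr}(P\widehat P)\to r\,h_{\rho^2K}(4)$.*

*Proof.* Keep $(t,\mathbf U)$ and redraw $\mathbf Z$. In this proof, set $\beta_j=1-(\rho^2\kappa_j)^{-1}$. Put $S_\perp=\mathbf U^\top\Delta^2\mathbf U$ and $R=\Delta\mathbf US_\perp^{-1/2}$, so that $R$ has orthonormal columns. With independent $\zeta_j\sim N(0,I_m)$, define the columns
$$\mathbf Z_j=\zeta_j+R\{(I-\beta_jS_\perp)^{-1/2}-I\}R^\top\zeta_j .$$
On the rare event that $\|S_\perp-I\|$ exceeds a small fixed constant, use $\mathbf Z_j=\zeta_j$ instead. Call this law $\mathbb Q$, and form $H$ and $S$ from the new $\mathbf X$.

Off that event,
$$\sqrt d\,Ve_j=S_\perp^{1/2}(I-\beta_jS_\perp)^{-1/2}R^\top\zeta_j.$$
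Thus (D.2) holds with $\sqrt d\,\widetilde Ve_j=\sqrt{\kappa_j}\,R^\top\zeta_j$.

Off a rare event, $\mathbf Z_j-\zeta_j$ lies in the range of $R$ and has norm $O(\sqrt d)$. Also $\|R^\top\Delta\zeta_l\|=O(\sqrt{d/m})$ and $\|\Delta\|=O(m^{-1/2})$. Expanding the quadratic forms gives $A\rightsquigarrow0$ and $S\rightsquigarrow I_d$, with bounded moments. So $\mathbb Q$ has scale $\rho$.

Choose $\epsilon_d\to0$ so that $\mathcal S=\{\|S-I\|\le\epsilon_d\}$ has rare complement. On $\mathcal S$, the density of $\mathbf X$ given $t$, relative to a standard Gaussian matrix, is
$$\exp\{\tfrac d2\operatorname{tr}(\beta V^\top V)\}\prod_j\det(I-\beta_jS_\perp)^{1/2}.$$
On the same event, the Schur complement formula gives
$$\det(I-\beta_jS)=\det(I-\beta_jS_\perp)\,(1-\beta_j)^r\{1+O(\epsilon_d)\}.$$
Define $\mathbb Q'$ by replacing $S_\perp$ with $S$ in the density, restricting to $\mathcal S$, and normalizing. Then $d\mathbb Q'/d\mathbb Q=1+o(1)$ uniformly on $\mathcal S$.

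Both $\mathcal S$ and $\det(I-\beta_jS)$ are invariant under rotations of the keys. Hence $H$ is tilted under $\mathbb Q'$, with $q=0$, and it remains $\rho^2K$-regular. Its spectrum is almost surely simple, since $\mathbf X$ has a density and $\Delta$ has rank at least $d$. Lemma D.2 gives the claimed limit under $\mathbb Q'$, and therefore under $\mathbb Q$. ∎

### D.3 Transfer by convexity

Let $\|\cdot\|_{(r)}$ be the sum of the $r$ largest singular values. Define
$$f_W(A,V)=\left\|\begin{pmatrix}A&V^\top\\V&W\end{pmatrix}\right\|_{(r)}-\|W\|_{(r)} .$$
This function is nonnegative, jointly convex and at most $r(\|A\|+\|V\|)$. It vanishes at $(A,0)$ whenever $\|A\|\le s_r(W)$, and $s_r(W)\rightsquigarrow2$. Put
$$J_d(\theta)=d\,\mathbb Ef_W(0,\theta\widetilde V).$$
The function $J_d$ is convex, satisfies $J_d(0)=0$, and is the same for all the models above. For a model of scale $\rho<\rho_*$, put $L_d(\theta)=d\,\mathbb Ef_W(A,\theta V)$.

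**Values.** Fix $0<\delta<1/2$. By (D.2), the pair $(A,\theta V)$ is a convex combination of
$$\big(0,\ \theta\rho_d\widetilde V/(1-2\delta)\big),\qquad(A/\delta,\ 0),\qquad(0,\ \theta E/\delta),$$
with weights $1-2\delta$, $\delta$ and $\delta$. The second point contributes zero off a rare event.

The expectation of a convex function of a centred Gaussian increases with the covariance. So the third point contributes at most $J_d(\theta\sqrt{\epsilon_d}/\delta)$. Solving (D.2) for $\widetilde V$ gives the reverse comparison in the same way. With $b_d=J_d(\theta\sqrt{\epsilon_d}/\delta)+o(1)$, we obtain
$$J_d\big((1-2\delta)\theta\rho_d\big)-b_d\ \le\ L_d(\theta)\ \le\ J_d\big(\theta\rho_d/(1-2\delta)\big)+b_d.\tag{D.3}$$

**Slopes.** A subgradient of $\theta\mapsto f_W(A,\theta V)$ at $1$ is
$$2\sum_{i\text{ selected}}\operatorname{sign}(\lambda_i)\,x_i^\top V^\top y_i=2\sum_{i\text{ selected}}\operatorname{sign}(\lambda_i)\,x_i^\top(\lambda_i-A)x_i .$$
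The selected eigenvalues satisfy $|\lambda_i|\rightsquigarrow2$, and $A\rightsquigarrow0$. Hence $L_d$ has a subgradient at $1$ equal to
$$(4+o(1))\,d\,\mathbb E\operatorname{tr}(P\widehat P)+o(1).\tag{D.4}$$

*Proof of Theorem 3(i).* In the models of Lemma D.4, the quantity (D.4) is bounded and $L_d(0)=o(1)$. So $L_d(1)$ is bounded. Convexity gives $J_d(a)\le(a/b)J_d(b)$ for $0\le a\le b$. The lower bound in (D.3) then shows that $J_d$ is bounded on compact subsets of $[0,\rho_*)$, and that $b_d\to0$.

From any subsequence, extract a further one along which $J_d$ converges to a convex function $J$. By (D.3), every model of scale $\rho$ satisfies $L_d(\theta)\to J(\theta\rho)$ for $\theta$ near $1$. Subgradients of convex functions converge wherever the limit is differentiable. Lemma D.4 and (D.4) therefore give
$$\rho J'(\rho)=4r\,h_{\rho^2K}(4)$$
at every point of differentiability. The right side is continuous, so the convex function $J$ is differentiable throughout $(0,\rho_*)$.

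The actual statistic has scale $1<\rho_*$ by Lemma D.3. Applying (D.4) to it gives
$$d\,\mathbb E\operatorname{tr}(P\widehat P)\to J'(1)/4=r\,h_K(4).$$
This limit does not depend on the subsequence. ∎

## E PROOF OF THEOREM 4

Write $\gamma=1/k$ and $\ell=\kappa-1$. By Lemma B.1, a deterministic multiple of $\sum_f\widehat{\mathsf H}_f^2$ is within $o_{\mathbb P}(1)$ in operator norm of $M=\gamma\sum_fG_f^2$. The limiting spectral measure and the eigenvalue counts below therefore apply to both matrices.

**Spectral measure.** Let $\mu_d$ be the expected spectral measure of $M$ at $e_1$. These measures are tight. Apply Lemma D.1 with $\Phi$ a continuous, compactly supported function of $M$. By (F3), every limit point $\mu$ satisfies $Q_1\mu=\pi_k$.

If $\ell=0$, then $\mu=\pi_k$. Otherwise
$$Q_1(z)=\frac{\ell\,(z_*-z)}{\gamma(1+\ell)},\qquad z_*=1+\gamma+\ell+\gamma/\ell .$$
Thus $\mu$ equals $\pi_k/Q_1$ plus a possible atom at $z_*$.

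The transform $\mathsf g(z)=\int(z-w)^{-1}\pi_k(dw)$ solves $z=1/\mathsf g+1/(1-\gamma\mathsf g)$. Hence
$$\mathsf g(z_*)=\begin{cases}1/(\ell+\gamma),&|\ell|\ge\sqrt\gamma,\\ \ell/\{\gamma(1+\ell)\},&|\ell|\le\sqrt\gamma.\end{cases}$$
Since $\mu$ has total mass one, the atom has mass $1-\gamma(1+\ell)\mathsf g(z_*)/\ell=\omega_k(\kappa)$.

**Part (i).** By (F3) and interlacing, the chosen extreme eigenvalue is asymptotically at or beyond the corresponding edge of $\pi_k$. The $\mu$-mass at or beyond that edge is $\omega_k(\kappa)$. This gives the upper bound.

For the lower bound, suppose $|\ell|>\sqrt\gamma$. It suffices to show that at most one eigenvalue lies near or beyond $z_*$. The lower block of $M$ is
$$N+\gamma\sum_fV_fV_f^\top,\qquad N=\gamma\sum_fW_f^2.$$
If $\ell<0$, then $z_*$ is strictly below the lower edge of $N$, and interlacing gives the claim.

If $\ell>0$, then
$$\big(\gamma V_f^\top(z_*-N)^{-1}V_{f'}\big)_{f,f'}\to\frac{\gamma(1+\ell)}{\ell+\gamma}\,I_k\prec I_k,$$
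where strictness uses $k\ge2$. The inequality persists slightly below $z_*$. The spectrum of the lower block is therefore bounded above by a constant smaller than $z_*$, with probability tending to one. Interlacing again gives the claim.

**Part (ii).** Average any estimator over rotations, as in Lemma B.3. Its Haar-averaged overlap becomes $\mathbb E\Phi_{11}$ for an equivariant matrix $\Phi\succeq0$ of trace one.

Let $\Pi=\mathbf 1\{|Q_1(M)|\le\delta\}$. Apply Lemma D.1 to $\Pi^\perp\Phi\Pi^\perp Q_1(M)^{-1}$, with the inverse taken on the range of $\Pi^\perp$. This matrix has trace norm at most $1/\delta$, so $\mathbb E(\Pi^\perp\Phi\Pi^\perp)_{11}\to0$.

Since $0\preceq\Phi\preceq I$, the triangle inequality gives
$$\limsup\mathbb E\Phi_{11}\le\limsup\mathbb E\Pi_{11}\le\mu\{|Q_1|\le\delta\}.$$
The right side tends to $\omega_k(\kappa)$ as $\delta\downarrow0$. ∎

## F PROOF OF PROPOSITION 1

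The function $a(y)=\mathbb E[Z^2-1\mid Y=y]$ is continuous and has mean zero. By assumption it is not identically zero. Hence $a(y_0)\in(0,1)$ for some $y_0$.

Choose a bounded centred map $\phi_0$ with $\mathbb E[\phi_0(Y)(Z^2-1)]=1$. For a short interval $\mathcal J$ around $y_0$, put
$$p=\mathbb P(Y\in\mathcal J),\qquad a_{\mathcal J}=\mathbb E[Z^2-1\mid Y\in\mathcal J],\qquad\phi=\phi_0-\frac{\mathbf 1_{\mathcal J}}{p\,a_{\mathcal J}}.$$
The channel of $\phi$ is closed. As $\mathcal J$ shrinks, the indicator dominates its variance, so $\kappa\to1+a(y_0)<2$. The Haar-averaged bound in the proof of Theorem 1 gives (ii).

For (i), let $\hat p$ be the sample frequency of $\mathcal J$, and let $\widehat{\mathsf H}_0$ be the statistic for $\phi_0$. Then
$$\widehat{\mathsf H}=\widehat{\mathsf H}_0+\frac{\hat p}{p\,a_{\mathcal J}}\,\frac{\mathbf X^\top\mathbf X}m-N,\qquad N=\frac1{mp\,a_{\mathcal J}}\sum_{Y_i\in\mathcal J}X_iX_i^\top\succeq0 .$$
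Take $m=\lceil\alpha d\rceil$ with $\alpha\ge1$. Bernstein's inequality on a net gives, with probability tending to one,
$$\widehat{\mathsf H}=e_1e_1^\top+a_{\mathcal J}^{-1}I-N+E,\qquad\|E\|\le C\alpha^{-1/2}.$$
The constant $C$ is uniform over all sufficiently short $\mathcal J$.

Let $\mathbf Z_{\mathcal J}$ and $\mathbf U_{\mathcal J}$ consist of the rows with $Y_i\in\mathcal J$. If $p\alpha\le1/16$, then with probability tending to one
$$\|\mathbf Z_{\mathcal J}\|^2\le2p\alpha d,\qquad\mathbf U_{\mathcal J}\mathbf U_{\mathcal J}^\top\succeq dI/4.$$
The vector $\big(1,\,-\mathbf U_{\mathcal J}^\top(\mathbf U_{\mathcal J}\mathbf U_{\mathcal J}^\top)^{-1}\mathbf Z_{\mathcal J}\big)$ lies in the kernel of $N$. After normalization, its overlap is at least $1-8p\alpha$.

Compare its Rayleigh quotient with that of the top eigenvector $u$, and use $N\succeq0$. This gives
$$\langle u,e_1\rangle^2\ge1-8p\alpha-2C\alpha^{-1/2}.$$
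Choose $\alpha$ large, and then choose $\mathcal J$ short. ∎
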